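# Model-free Exploration in Low-rank MDPs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank MDP with unknown features can be learned from a number of episodes logarithmic in the number $N$ of candidate feature maps. Its running time is much less understood. Regression over the candidates takes time linear in $N$, while existing exploration methods compare candidates at consecutive time steps, at quadratic cost or more. We show that exploration takes almost linear time. For every fixed $k$, our model-free, reward-free algorithm runs in time $\tilde O(N^{1+1/k})$ and uses $O(\log N)$ episodes, up to factors polynomial in the other parameters. It needs no optimization oracle and no reachability assumption. The exponent one is optimal, even if regression is free. In contrast, learning a representation is at least as hard as the light bulb problem, and we give an algorithm for it that attains the best exponent known for that problem.

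## 1 Introduction

In supervised learning, choosing among $N$ representations is computationally simple: fit a linear predictor on each and keep the best. This takes $O(\log N)$ examples and time almost linear in $N$. Can a reinforcement learning agent, which must also find its own data, choose among $N$ representations at the same cost?

The low-rank MDP is the standard model for this question. Modi et al. (2021) showed how to explore it without modeling the dynamics. Their algorithm MOFFLE selects features at one level that can linearly predict every candidate feature at the next level. For a class that can be enumerated, they reduce this step to one eigenvector computation per triple of candidates, which takes time $N^3$. Later work removed their reachability assumption and improved the sample complexity, but continued to compare candidates across levels.

There is good reason to expect that such comparisons are expensive. The true features can look like every other candidate when each level is viewed alone, and be revealed only by their correlation across levels. Finding one correlated pair among $N$ variables is the light bulb problem. No almost linear algorithm for it is known after more than thirty years.

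We show that this obstacle applies to representation learning, but that exploration avoids it. Suppose that some policy often reaches a region that the agent has almost never seen. Then the states one and two steps before that region must also be rare in the agent's data. Moreover, the first rare event is followed by the second with a probability that *does not shrink as the events become rarer*. Exploration therefore only needs to detect large overlaps between very sparse sets, which hashing does in almost linear time.

**Summary of contributions.**

- Section 2 gives the setting, and Section 3 discusses earlier work.
- Section 4 presents COLLIDE, which explores by steering toward rare events that persist from one level to the next.
- Section 5 implements its search step and states the main result: reward-free learning in time $\tilde O(N^{1+1/k})$ from $O(\log N)$ episodes (Theorem 1).
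- Section 6 proves an unconditional $\Omega(N/\log N)$ lower bound that holds even with a free regression oracle (Theorem 2).
- Section 7 reduces the light bulb problem to representation learning (Theorem 3), and solves representation learning with exponent below $1.59$ (Theorem 4).
- Section 8 contains the proofs. The appendix analyzes two standard search routines.

## 2 Problem Setting

We consider an episodic MDP with state space $\mathcal X$, $K\ge2$ actions and levels $h\in[H]=\{0,\dots,H-1\}$. The state $x_0$ is drawn from a fixed distribution, and $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$. We write $P_hg(x,a)=\mathbb E[g(x_{h+1})\mid x_h=x,a_h=a]$. Policies are Markov and may be randomized.

**Definition 1.** The MDP has rank $d$ if, for each $h$, $P_h(\cdot\mid x,a)=\langle\phi_h^*(x,a),\mu_h^*(\cdot)\rangle$ for a map $\phi^*_h$ into $\mathbb R^d$ and a vector of signed measures $\mu^*_h$ with $\|\int g\,d\mu_h^*\|_2\le\sqrt d$ for all $g:\mathcal X\to[0,1]$.

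Every such $g$ therefore satisfies $P_hg=\langle\phi_h^*,\theta_g\rangle$ with $\|\theta_g\|_2\le\sqrt d$.

**Assumption 1 (Realizability).** For each $h$, the agent has a list $\Phi_h$ of at most $N$ feature maps, where $N\ge2$, and $\phi_h^*\in\Phi_h$. Every candidate satisfies $\|\phi(x,a)\|_2\le1$.

**Computation.** Arithmetic on real numbers, a step in the environment, and the evaluation of a feature or reward at one point each cost one unit. Our algorithms inspect states only through these evaluations.

**Learning goal.** Let $\mathcal R$ be a finite class of rewards with $R_h(x,a)\in[0,1]$. Fix $\varepsilon,\delta\in(0,1)$ and put $M=dKH/\varepsilon$. Following Modi et al., we distinguish two goals.

- *Reward-free exploration:* without seeing rewards, collect data from which an $\varepsilon$-optimal policy can be computed for every $R\in\mathcal R$. The planner may use all of $\Phi$.
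- *Representation learning:* given $\mathcal R$, return data and one feature $\bar\phi_h\in\Phi_h$ per level, such that fitted Q-iteration (FQI) with $\bar\phi$ alone is $\varepsilon$-optimal for every $R\in\mathcal R$.

## 3 Related Literature

**Oracle-based approaches.** Sample complexity logarithmic in $N$ follows from the work of Jiang et al. (2017) and, without rewards, Chen et al. (2022). Neither algorithm is computationally efficient. MOFFLE, BRIEE (Zhang et al., 2022) and VoX (Mhammedi et al., 2023) use oracles to find a feature with a small value of

$$\max_{f\in\mathcal F_{h+1}}\ \min_w\ \mathbb E\big[(\langle\phi,w\rangle-P_hf)^2\big].\tag{1}$$

Here the discriminators in $\mathcal F_{h+1}$ are built from linear functions of the candidates in $\Phi_{h+1}$. Model-based methods (Agarwal et al., 2020b) now attain near-optimal sample complexity (Huang and Cheng, 2026), but also need a class containing $\mu^*$.

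For block MDPs, Misra et al. (2020) regress on pairs of observations, and Rohatgi and Foster (2025) show that such regression is necessary and sufficient up to polynomial-time reductions. Golowich et al. (2024b) show that regression on single observations is insufficient. These results do not determine the exponent of $N$.

**Enumerative approaches.** The closest results are the enumerable variant of MOFFLE and the algorithm POEM of Golowich et al. (2024a). POEM learns the more general sparse linear MDPs in polynomial time, and applies here after the candidates are concatenated. We know of no earlier subquadratic algorithm when each level has its own unknown feature.

| Algorithm | Setting | Time in $N$ | Output |
|---|---|---|---|
| MOFFLE, enumerable variant | Low rank, reachability | $N^3$ | Data |
| POEM | Sparse linear | $\mathrm{poly}(N)$ | Policy |
| Pair regression by enumeration | Block MDP | $N^2$ | Policy cover |
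| **Theorem 1** | Low rank | $N^{1+1/k}$, any fixed $k$ | Data |
| **Theorem 4**, at most $N$ rewards | Low rank | $N^{1.59}$ | Data and features |

*Table 1. Factors polynomial in $M$ and $\log(N/\delta)$ are omitted.*

**Related algorithmic approaches.** Several ingredients are borrowed.

- Elliptical tests for unfamiliar states appear in Jin et al. (2020) and Agarwal et al. (2020a).
- Greedily growing a list of witnesses comes from Modi et al.
- Stopping the analysis at the first unfamiliar state goes back to Kearns and Singh (2002). Our version is close to the truncation argument of Golowich et al. (2024a), and our potential is related to coverability (Xie et al., 2023).
- The search routines are MinHash (Broder, 1997; Indyk and Motwani, 1998) and the correlation search of G. Valiant (2015) and Karppa et al. (2018).

The new step is to reduce exploration to set similarity search with an arbitrarily large gap.

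## 4 Main Algorithmic Framework

The algorithm maintains a list $\Pi$ of policies. Let $\pi\circ_j\mathrm{unif}$ follow $\pi$ for $a_0,\dots,a_{j-1}$ and act uniformly afterwards. Define the multiset

$$\Psi_h=\{\pi\circ_j\mathrm{unif}:\pi\in\Pi,\ 0\le j\le h\}.$$

Every policy in $\Psi_h$ acts uniformly from level $h$ onward, and $\Psi_h\subseteq\Psi_{h+1}$. Let $\rho_h$ be the uniform mixture over $\Psi_h$. A *batch at level $h$* consists of the triples $(x,a,x')=(x_h,a_h,x_{h+1})$ from $n$ independent episodes of $\rho_h$.

We measure coverage by the unnormalized measure

$$m_h[f]=\sum_{\pi\in\Psi_h}\mathbb E_\pi f(x_h,a_h,x_{h+1}).$$

For a set of states $E$, we write $m_h(E)=m_h[x\in E]$. The estimate $\hat m_h[f]$ is $|\Psi_h|$ times the batch average of $f$.

> **Algorithm 1: COLLIDE**
>
> Start with $\Pi=\{\mathrm{unif}\}$ and repeat for $T$ rounds:
> 1. Draw three independent batches $D^1_h,D^2_h,D^3_h$ at every level.
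> 2. Use $D_h^1$ to form the rare set $A_\phi$ of every $\phi\in\Phi_h$, at every level.
> 3. For $h=1,\dots,H-2$, compute a target set $W_h$ from $D^2_{h-1}$ by Algorithm 2.
> 4. For each such $h$, run FQI on $D^3$ with reward $\mathbf 1\{x_h\in W_h\}$ to obtain $\pi^{(h)}$.
> 5. Add all the policies $\pi^{(h)}$ to $\Pi$.
>
> Return a fresh batch $D_h$ at every level.

**Rare sets.** Each candidate marks the states that are outliers for its own covariance:

$$\Lambda_\phi=\hat m_h[\phi\phi^\top]+\tau I,\qquad A_\phi=\Big\{x:\max_a\phi(x,a)^\top\Lambda_\phi^{-1}\phi(x,a)\ge\kappa\Big\}.$$

We write $A_h^*=A_{\phi_h^*}$. Each $A_\phi$ has small mass, but their union may be the whole space. The task of step 3 is to select a few of them that matter.

**Planning.** FQI takes rewards $r_h\in[0,c_h]$ with $\sum_hc_h\le1$, and one batch per level. It sets $V_H=0$. For $h=H-1,\dots,0$, it minimizes

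$$\hat L_V(\phi,w)=\frac1n\sum_{(x,a,x')}\big(\langle\phi(x,a),w\rangle-V(x')\big)^2+2\eta\|w\|_2^2\tag{2}$$

over $\phi\in\Phi_h$ and $w\in\mathbb R^d$, with $V=V_{h+1}$. This is one ridge regression per candidate. With the minimizer $(\phi_h,w_h)$, it sets

$$Q_h=r_h+\mathrm{clip}_{[0,\sum_{j>h}c_j]}\langle\phi_h,w_h\rangle,\qquad V_h(x)=\max_aQ_h(x,a).$$

It returns the greedy policy. A downstream reward $R$ is handled by taking $r_h=R_h/H$ and $c_h=1/H$.

**Parameters.** For an integer $k\ge1$, set

$$\gamma=\frac{\varepsilon}{11KH^2},\quad s=\frac{\gamma^3}{12K^2d^2},\quad \tau=\frac{s^{k+2}}d,\quad\kappa=\frac{\gamma^2}{4d\tau},\quad\alpha=\frac{\gamma\tau}K,\quad\beta=\frac{Kd}\kappa,$$

$$J=\Big\lfloor\frac{2d}{s^{k+1}}\Big\rfloor+1,\quad T=\Big\lceil\frac{2dH}\gamma\Big\rceil,\quad L=H^2T,\quad\xi=\frac{\gamma^2\tau}{4KLH^2},\quad\eta=\frac{s^k\xi}{14d}.$$

Take $n=\lceil Cd^2\eta^{-2}J\log(N|\mathcal R|dHT/\delta)\rceil$ for a large absolute constant $C$. Then $n=M^{O(k)}\log(N|\mathcal R|/\delta)$ and $|\Psi_h|\le L$. Direct substitution gives

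$$\frac\alpha{3\beta}=s,\qquad\beta=\frac{\gamma s^{k+1}}{3Kd},\qquad2d\tau\max(H,K)\le\gamma,\qquad L\eta\le\frac{s^k\alpha}2\le\tau.\tag{3}$$

Rare sets will have mass at most $\beta$, and overlaps of mass $\alpha$ must be detected. The first identity in (3) is the important one: the ratio of these masses does not depend on the rarity $\tau$.

## 5 Finding Persistent Rare Events by Hashing

For finite sets, let $\mathrm{Jac}(S,S')=|S\cap S'|/|S\cup S'|$. The following standard routine is analyzed in the appendix.

**Lemma 1 (MATCH).** Given two families of at most $N$ nonempty subsets of $[n]$, one can, in time $O(N^{1+1/k}s^{-1}n\log^2N\log(2/\delta'))$, return either "none" or a pair, one set from each family, with $\mathrm{Jac}\ge s^k$. If some pair has $\mathrm{Jac}\ge s$, then "none" has probability at most $\delta'$.

> **Algorithm 2: Greedy collection of rare sets at level $h$**
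>
> Start with $W=\emptyset$ and repeat at most $J$ times:
> 1. For $\phi\in\Phi_{h-1}$, let $S_\phi$ index the samples in $D^2_{h-1}$ with $x\in A_\phi$. Discard it if $\hat m_{h-1}[x\in A_\phi]<\alpha$.
> 2. For $\phi'\in\Phi_h$, let $S'_{\phi'}$ index the samples with $x'\in A_{\phi'}\setminus W$. Discard it if it is empty.
> 3. Call MATCH with $\delta'=\delta/(2HTJ)$. If it returns $(\phi,\phi')$, set $W\leftarrow W\cup A_{\phi'}$. Otherwise stop.
>
> Return $W_h=W$.

MATCH may return spurious candidates, with an overlap much weaker than the one sought. The rank of the MDP limits how often this can happen, and $\tau$ is small enough that $W_h$ remains rare.

**Theorem 1.** Consider a rank-$d$ MDP satisfying Assumption 1, and any integer $k\ge1$. With probability at least $1-\delta$, FQI on the data returned by COLLIDE gives an $\varepsilon$-optimal policy for every $R\in\mathcal R$. Writing $\iota_0=\log(N|\mathcal R|/\delta)$, the costs are

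$$\underbrace{M^{O(k)}\iota_0}_{\text{episodes}},\qquad\underbrace{N^{1+1/k}M^{O(k)}\mathrm{poly}(\iota_0)}_{\text{exploration time}},\qquad\underbrace{NM^{O(k)}\iota_0}_{\text{planning time per reward}}.$$

For fixed $k$, all dependence on $d,K,H,1/\varepsilon$ is polynomial. Taking $k=\lceil\sqrt{\log N/\log M}\rceil$ instead gives total time

$$N\exp\big(O(\sqrt{\log N\log M})\big)\,\mathrm{poly}(M,\iota_0),$$

which is $N^{1+o(1)}$ whenever $M\iota_0=N^{o(1)}$.

**Corollary 1 (Shared encoder).** If $\phi_h^*$ has the same index in every list, then the guarantee holds with $\mathrm{poly}(M)\,\iota_0$ episodes and time $N\,\mathrm{poly}(M)\,\iota_0$.

## 6 A Lower Bound with Free Regression

We now give the agent more power. It still accesses states only through features and rewards, but it also has a *regression oracle*. It may choose a level $h$ and any loss that depends on a candidate through its values at states already visited at that level. The oracle returns the minimizer in $\Phi_h$, breaking ties by index. A candidate is *touched* if the agent evaluates it or the oracle returns it. We count one execution of the output policy as part of the agent's run.

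**Theorem 2.** Let $K=2$ and $d=H=\lceil2\log_2N\rceil+4$. There are lists $\Phi_h$, a known reward and a family of MDPs satisfying Assumption 1 with the following property. No agent that uses at most $N^2$ episodes and touches fewer than $\lfloor N/(8H)\rfloor$ candidates returns a $1/2$-optimal policy with probability $2/3$ on every member of the family.

Thus the exponent of $N$ in the running time is exactly one, with or without the oracle. In online learning with $N$ experts, by comparison, an optimization oracle reduces the time to about $\sqrt N$ (Hazan and Koren, 2016). Our construction adapts the counter MDP of Golowich et al. (2024b).

## 7 The Cost of Learning a Representation

In the *light bulb problem* (L. Valiant, 1988), one receives samples $(u,v)\in\{\pm1\}^N\times\{\pm1\}^N$. All coordinates are uniform and independent, except for one unknown pair with $\mathbb E[u_{i^*}v_{j^*}]=\lambda$. The goal is to find that pair.

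Let $\omega$ be any constant such that $q\times q$ matrices can be multiplied in $O(q^\omega)$ operations. One may take $\omega=2.372$ (Vassilevska Williams et al., 2024). For small constant $\lambda$, the best exponent we know for the light bulb problem is $2\omega/3$, up to arbitrarily small slack (Karppa et al., 2018; Alman, 2019).

**Theorem 3.** Fix $\lambda\in(0,1)$, and let $d=K=H=2$, $\varepsilon=\lambda/3$ and $|\mathcal R|=N$. Suppose an algorithm runs in time $t(N)$ and, with probability $3/4$, does either of the following:

- (a) it solves representation learning;
- (b) it finds $\phi\in\Phi_0$ whose value in (1), under uniform actions, is below $\lambda^2/4$.

Then the light bulb problem can be solved with probability $2/3$ in time $O(t(N))+\tilde O(N)$.

If the light bulb problem needs time $N^{1+\Omega(1)}$ for some constant $\lambda$, which is an unproved hypothesis, then representation learning is polynomially harder than exploration. By (b), the same holds for the subproblem through which MOFFLE and its successors explore.

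The next result attains the light bulb exponent. It also supplies the features that the enumerable variant of MOFFLE does not return.

**Theorem 4.** Fix $\zeta>0$ and let $\bar N=\max(N,|\mathcal R|)$. In a rank-$d$ MDP satisfying Assumption 1, representation learning can be solved with probability $1-\delta$ using $\mathrm{poly}(M)\log(\bar N/\delta)$ episodes and time $\bar N^{2\omega/3+\zeta}\,\mathrm{poly}(M,\log(\bar N/\delta))$. The degrees of the polynomials depend on $\zeta$.

## 8 Proofs

### 8.1 Proof Outline

We define sets $Z_h$ of poorly covered states, which the algorithm never needs to know. FQI is accurate until a trajectory first enters one of them (Lemma 3). A policy that enters $Z_{h+1}$ must almost always pass through both $A^*_{h-1}$ and $A_h^*$ (Lemma 4). Algorithm 2 puts nearly all of this overlap inside a set $W_h$ that is still rare (Lemma 5). Hence either all the sets $Z_h$ are nearly unreachable, or planning for some $W_h$ reaches a rare set and increases a bounded potential (Lemma 6 and the proof of Theorem 1).

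### 8.2 Coverage, Concentration and Planning

**Dominating measures.** There are measures $\nu_h$ of mass at most $2d$ such that

$$P_h(\cdot\mid x,a)\le\nu_{h+1}\quad\text{and}\quad\mathbb P_\pi[x_h\in\cdot\,]\le\nu_h\qquad\text{for all }x,a,\pi.\tag{4}$$

We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the vectors $\phi_h^*(x,a)$, choose a basis $\phi_h^*(x_l,a_l)$ of their span whose volume is at least half the supremum. By Cramer's rule, every $\phi^*_h(x,a)$ has coefficients in $[-2,2]$ in this basis. So $\nu_{h+1}=2\sum_lP_h(\cdot\mid x_l,a_l)$ works. Let $\nu_0$ be the initial distribution.

Fix a density $p_h^\pi\in[0,1]$ of the law of $x_h$ with respect to $\nu_h$, and define

$$p_h=\sum_{\pi\in\Psi_h}p_h^\pi,\qquad Z_h=\{x:p_h(x)<\tau\}.$$

Then $Z_0=\emptyset$ and $m_h(Z_h)\le2d\tau$. The sets $Z_h$ only shrink as $\Pi$ grows. Since $a_h$ is uniform under $m_h$, every policy $\pi$ and every $f\ge0$ satisfy

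$$\mathbb E_\pi\big[f(x_h,a_h,x_{h+1})\mathbf 1\{x_h\notin Z_h\}\big]\le\frac K\tau\,m_h[f].\tag{5}$$

Let $\iota$ be the first level with $x_h\in Z_h$, and let $\iota=H$ if there is none.

**The good event.** We require the batch averages of the following functions to be within $\eta/d$ of their means.

- On $D_h^1$: the entries of $\phi\phi^\top$, for all $\phi\in\Phi_h$.
- On $D^2_{h-1}$: the indicators of the intersection and the union of $\{x\in A_\phi\}$ and $\{x'\in A_{\phi'}\setminus W\}$. Here $\phi,\phi'$ are arbitrary and $W$ is any union of at most $J$ rare sets at level $h$.
- On $D_h^3$ and $D_h$: the entries of $\phi\phi^\top$ and $\phi V(x')$, for all $\phi$ and every target $V$ regressed on that batch.

Given $\Pi$, each family is independent of its batch. In particular, an FQI target at level $h$ depends only on the reward and on the FQI batches at later levels. Each family has at most $2(N+1)^{J+2}+d^2N(1+H+|\mathcal R|)$ members. By Hoeffding's inequality and the choice of $n$, all the requirements hold in all rounds with probability $1-\delta/2$.

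We also require that none of the at most $HTJ$ calls to MATCH fails. The combined event has probability at least $1-\delta$, and we assume it through Section 8.3. Entrywise error $\eta/d$ implies error at most $\eta$ in operator or Euclidean norm.

**Lemma 2 (Regression).** For a target $V:\mathcal X\to[0,1]$, define

$$C_V(\phi,w)=\|\langle\phi,w\rangle-P_hV\|_{\rho_h}^2+\eta\|w\|_2^2.$$

There is a constant $c_V$, independent of $(\phi,w)$, such that

$$\tfrac12C_V-2\eta\le\hat L_V-c_V\le4C_V+\eta.\tag{6}$$

In particular, the minimizer of (2) has $C_V\le14d\eta\le\xi$.

*Proof.* Let $\Sigma=\mathbb E[\phi\phi^\top]$ and $b=\mathbb E[\phi V(x')]$, with empirical versions $\hat\Sigma,\hat b$. Take $c_V=\hat{\mathbb E}V^2-\|P_hV\|^2_{\rho_h}$. Expanding the square gives

$$\hat L_V-c_V=\|\langle\phi,w\rangle-P_hV\|_{\rho_h}^2+2\eta\|w\|^2+w^\top(\hat\Sigma-\Sigma)w-2w^\top(\hat b-b).$$

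The last two terms total at most $\eta\|w\|^2+2\eta\|w\|$ in absolute value. The bounds $2\|w\|\le\|w\|^2/2+2$ and $2\|w\|\le\|w\|^2+1$ give the two sides of (6). Comparing the minimizer with $(\phi_h^*,\theta_V)$ gives $C_V\le8d\eta+6\eta$. ∎

**Lemma 3 (Planning).** Suppose that $\|\langle\phi_h,w_h\rangle-P_hV_{h+1}\|^2_{\rho_h}\le\xi$ at every level of FQI. Then its output $\hat\pi$ satisfies, for every $\pi$,

$$\mathbb E_\pi\sum_{h<\iota}r_h\le\mathbb E_{\hat\pi}\sum_{h<H}r_h+\mathbb P_{\hat\pi}[\iota<H]+\gamma.$$

*Proof.* Let $e_h=Q_h-r_h-P_hV_{h+1}$. Clipping does not increase the regression error. By (5) and Cauchy–Schwarz, every policy has

$$\mathbb E_\pi\big[|e_h|\mathbf 1\{\iota>h\}\big]\le\sqrt{KL\xi/\tau}=\frac\gamma{2H}.$$

Put $Y=\sum_{h<\iota}r_h+V_\iota(x_\iota)$. The event $\{\iota>h\}$ is determined by $x_0,\dots,x_h$, so telescoping gives

$$\mathbb EV_0(x_0)-\mathbb E_\pi Y=\sum_h\mathbb E_\pi\big[\mathbf 1\{\iota>h\}\,(V_h(x_h)-Q_h(x_h,a_h)+e_h)\big].$$

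The difference $V_h-Q_h$ is nonnegative, and it vanishes under $\hat\pi$. Hence $\mathbb E_\pi Y\le\mathbb E_{\hat\pi}Y+\gamma$. The claim follows because $0\le V_\iota\le\mathbf 1\{\iota<H\}$. ∎

### 8.3 Proofs for Exploration

**Lemma 4 (Rare sets).**

- (i) Every $\phi\in\Phi_h$ has $m_h(A_\phi)\le\beta$.
- (ii) If $g:\mathcal X\to[0,1]$ satisfies $m_h[g(x')]\le2d\tau$, then $P_hg(x,a)\le\gamma$ for all $x\notin A_h^*$ and all $a$.

*Proof.* Since $L\eta\le\tau$, we have $m_h[\phi\phi^\top]\preceq\Lambda_\phi\preceq m_h[\phi\phi^\top]+2\tau I$.

For (i), actions are uniform under $m_h$, so

$$m_h(A_\phi)\le\frac K\kappa\,m_h[\phi^\top\Lambda_\phi^{-1}\phi]\le\frac{Kd}\kappa=\beta.$$

For (ii), the inequality $(P_hg)^2\le P_hg$ gives $\theta_g^\top\Lambda_{\phi_h^*}\theta_g\le m_h[g(x')]+2d\tau\le4d\tau$. Outside $A_h^*$, Cauchy–Schwarz yields $P_hg\le\sqrt{4d\tau\kappa}=\gamma$. ∎

**Lemma 5 (Collection).** Algorithm 2 returns a set with

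$$m_h(W_h)\le\gamma\qquad\text{and}\qquad m_{h-1}\big[x\in A^*_{h-1},\ x'\in A_h^*\setminus W_h\big]\le2\alpha.$$

*Proof.* By (3), $\hat m_{h-1}$ is accurate to $s^k\alpha/2$ on all the intersections and unions used below.

Suppose MATCH returns $(\phi,\phi')$. The set $S_\phi$ was not discarded, so the empirical overlap has mass at least $s^k\alpha$. By (4) and Lemma 4(i),

$$\frac{s^k\alpha}2\le m_{h-1}\big[x\in A_\phi,\ x'\in A_{\phi'}\setminus W\big]\le\beta\,\nu_h(A_{\phi'}\setminus W).$$

Each successful call therefore increases $\nu_h(W)$ by at least $s^{k+1}$. There are at most $2d/s^{k+1}<J$ such calls, so the loop ends with "none". By (3), $m_h(W_h)\le2d\beta/s^{k+1}\le\gamma$.

Now suppose that the true pair had overlap greater than $2\alpha$ at the last call. Its empirical overlap would be at least $\alpha$, so neither set would be discarded. Since $\Psi_{h-1}\subseteq\Psi_h$, both events have $m_{h-1}$-mass at most $\beta$. Their union thus has empirical mass at most $3\beta$. The pair would have $\mathrm{Jac}\ge\alpha/(3\beta)=s$, contradicting the answer "none". ∎

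**Lemma 6 (First entry).** For every policy $\pi$ and every $1\le h\le H-2$,

$$\mathbb P_\pi[\iota=h+1]\le(K+3)\gamma+\mathbb P_\pi[\iota>h,\ x_h\in W_h].$$

Also, $\mathbb P_\pi[\iota=1]\le\gamma$ if $H\ge2$.

*Proof.* Let $g=\mathbf 1_{Z_{h+1}}$ and $\bar g(x)=\frac1K\sum_aP_hg(x,a)$. The lists are nested, and policies in $\Psi_{h-1}$ act uniformly at level $h$. Therefore both $m_h[g(x')]$ and $m_{h-1}[\bar g(x')]$ are at most $m_{h+1}(Z_{h+1})\le2d\tau$.

We cover the event $\{\iota=h+1\}$ by four cases.

1. If $x_h\notin A_h^*$, Lemma 4(ii) applies to $g$. This case has probability at most $\gamma$.
2. If $x_{h-1}\notin A_{h-1}^*$, Lemma 4(ii) applies to $\bar g$. Since $P_hg\le K\bar g$, this case has probability at most $K\gamma$.
3. If $x_{h-1}\in A^*_{h-1}$ and $x_h\in A_h^*\setminus W_h$, we use that $x_{h-1}\notin Z_{h-1}$. By (5) and Lemma 5, this case has probability at most $2\alpha K/\tau=2\gamma$.
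4. Otherwise, $x_h\in W_h$ and $\iota>h$.

For the last claim, $\Psi_1$ contains the uniform policy, so $\mathbb P_\pi[x_1\in Z_1]\le Km_1(Z_1)\le\gamma$. ∎

**Proof of Theorem 1.** Consider the potential

$$\Gamma=\sum_{h\in[H]}\int\min(p_h,1)\,d\nu_h\in[0,2dH].$$

Each summand is nondecreasing over rounds. So in some round, $\Gamma$ increases by at most $2dH/T\le\gamma$. Fix such a round, and evaluate $m_h$, $Z_h$ and $\iota$ at its start.

Adding a policy $\pi$ to $\Pi$ increases $p_j$ by at least $p_j^\pi$. Since $p_j^\pi\le1$,

$$\min(p_j+p_j^\pi,1)-\min(p_j,1)\ge(p_j^\pi-p_j)_+.$$

The $j$th summand therefore gains at least $\mathbb P_\pi[x_j\in E]-m_j(E)$, for every set $E$. Apply this to $\pi^{(h)}$, first with $E=W_h$ at level $h$, and then with $E=Z_j$ at every level. Lemma 5 and (3) give

$$\mathbb P_{\pi^{(h)}}[x_h\in W_h]\le2\gamma,\qquad\mathbb P_{\pi^{(h)}}[\iota<H]\le\gamma+2dH\tau\le2\gamma.$$

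By Lemmas 2 and 3, every policy $\pi$ then has $\mathbb P_\pi[\iota>h,\,x_h\in W_h]\le5\gamma$. Summing Lemma 6 over levels gives

$$\sup_\pi\mathbb P_\pi[\iota<H]\le H(K+8)\gamma\le5KH\gamma.\tag{7}$$

The sets $Z_h$ only shrink, so (7) also holds for the final list $\Pi$.

Now apply Lemma 3 to the final batches, with $r=R/H$ and an optimal policy $\pi$. Stopping at $\iota$ costs $\pi$ at most $\mathbb P_\pi[\iota<H]$. The normalized suboptimality of FQI is thus at most $10KH\gamma+\gamma\le\varepsilon/H$, as required.

It remains to count costs. There are at most $3H(T+1)$ batches of $n$ episodes. Forming the rare sets, testing samples for membership, and running FQI take time $NnM^{O(k)}$ in total. A learned policy uses one candidate per level, so executing it takes time independent of $N$. The only other work is at most $HTJ=M^{O(k)}$ calls to MATCH, whose cost is given by Lemma 1. ∎

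**Proof of Corollary 1.** Lemma 5 uses the answer "none" only to draw a conclusion about the true pair. Take $k=1$, and replace MATCH by a scan of the $N$ pairs with equal indices. ∎

### 8.4 Proof of Theorem 2

**Construction.** For each $h\le H-2$, choose an index $i_h$ uniformly and independently. A state at level $h$ is a list $(y_i,b_i)_{i\le N}$. The $b_i$ are independent uniform bits. For $i\ne i_h$, the $y_i$ are independent $\mathrm{Binomial}(h,1/2)$ variables. The entry $y_{i_h}$ is a counter, which starts at zero and increases by one when $a_h=b_{i_h}$.

The state at level $H-1$ only records whether the counter equals $H-1$, and this indicator is the only reward. That state leads to a fixed terminal state, with a constant feature. At earlier levels, the $i$th candidate is the one-hot encoding of $y_i+\mathbf 1\{a=b_i\}$.

The next state's law depends only on the new counter, so Definition 1 and Assumption 1 hold with $d=H$. The optimal value is one.

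**A reference run.** Put $q=\lfloor N/(8H)\rfloor$. We stop any run after $N^2$ episodes or once it has touched $q$ candidates. The *column* of a candidate is the list of its pairs $(y_i,b_i)$ over the $N^2$ episodes.

In the reference run, every reward is zero, the oracle ignores the true candidates, and evaluating a true candidate stops the run. Actions that are never taken receive a default value. This run is determined by the hidden indices, the false columns and the agent's randomness. Its actions are therefore independent of the true bits $b_{i_h}$.

Define the true columns from these actions and bits. Conditional on everything that determines the reference run, the agreements $\mathbf 1\{a_h=b_{i_h}\}$ are independent fair coins. This has two consequences.

- Some episode has all $H-1$ agreements with probability at most $N^22^{-(H-1)}\le1/8$.
- For each fixed $h$, the true column at level $h$ has the law of a fresh false column.

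**Touching a true candidate.** Let $B_h$ be the event that the reference run evaluates $i_h$ at level $h$, or makes an oracle call that would return this candidate if its column were present.

Consider an auxiliary run in which only this true column is restored. By the second consequence, all $N$ columns at level $h$ are i.i.d. and independent of $i_h$. The whole auxiliary run is then independent of $i_h$, so it touches that candidate with probability at most $q/N$. It agrees with the reference run until $B_h$ occurs, at which point it touches the candidate. Hence $\mathbb P[B_h]\le q/N$.

**Conclusion.** If no $B_h$ occurs and no episode has all agreements, the actual run equals the reference run, by induction on its steps. So the agent sees a reward with probability at most $1/8+Hq/N\le1/4$. A successful agent would see one with probability at least $\frac23\cdot\frac12=\frac13$ when its output policy is executed. ∎

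### 8.5 Proofs for Representation Learning

**Proof of Theorem 3.** Simulate each episode with a fresh light bulb sample $(u,v)$, reading entries on demand. Show the state $x_0=u$. After action $a\in\{\pm1\}$, show $x_1=av$, and then a fixed terminal state. The transition law is

$$P_0(x_1\mid u,a)=2^{-N}\big(1+\lambda\,au_{i^*}\,x_1[j^*]\big).$$

Let the $i$th candidate at level $0$ be the one-hot encoding of $au_i$. Let the $j$th candidate at level $1$ be the one-hot encoding of $x_1[j]$. This is a realizable rank-two MDP. The reward $R^j$ is zero at level $0$ and equals $f_j(x_1)=(1+x_1[j])/2$ at level $1$.

For (a), the optimal value of $R^{j^*}$ is $(1+\lambda)/2$. A policy based on a candidate $i\ne i^*$ depends on $u$ only through $u_i$, and has value $1/2$.

For (b), the function $f_{j^*}$ is a coordinate of a candidate at level $1$, and hence a discriminator. Its backup is $(1+\lambda au_{i^*})/2$. Under uniform actions, every function of $au_i$ with $i\ne i^*$ predicts it with squared error at least $\lambda^2/4$.

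In both cases the algorithm returns $i^*$. A scan over $j$ on $O(\lambda^{-2}\log N)$ further samples then finds $j^*$ with probability $11/12$. ∎

For Theorem 4 we use the witness loop of Modi et al., and show that very weak witnesses suffice. They are found by the following routine, which is analyzed in the appendix.

**Lemma 7 (Correlation search).** Let $u_1,\dots,u_S,v_1,\dots,v_S\in[-1,1]^n$ and $c_{ij}=\langle u_i,v_j\rangle/n$. Let $\sigma\le1/2$ and $k\ge2$. In time $S^{2\omega/3+4/k}\,\mathrm{poly}(n,1/\sigma,\log(S/\delta'))$, one can return either "none" or a pair with $|c_{ij}|\ge\sigma^k$. If some $|c_{ij}|\ge\sigma$, then "none" has probability at most $\delta'$.

**Proof of Theorem 4.** First run COLLIDE with its parameter $k$ equal to $3$ and confidence $\delta/2$. Its exponent is $4/3\le2\omega/3$. Afterwards (7) holds and $\xi=M^{-O(1)}$. By Lemma 3, it suffices to find one feature per level whose regression error is at most $\xi$ for every reward.

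Now fix an integer $k\ge\max(2,4/\zeta)$ and a large constant $C$. Set

$$\bar J=\lceil CkM\rceil^2,\qquad B=16\sqrt{d\bar J},\qquad\sigma=\frac\xi{5dB},\qquad\bar\eta=\frac{\sigma^{2k}}4.$$

Since $\log(1/\bar\eta)=O(k\log(CkM))$, we have $2^{\bar J}>(1+\bar J/\bar\eta)^d$ when $C$ is large enough. From here on, (2) and Lemma 2 use $\bar\eta$ in place of $\eta$.

Work backward through the levels. At level $h$, FQI with the features already chosen defines one target $V_R$ per reward. Write $P_hV_R=\langle\phi_h^*,\theta_R\rangle$. Draw a fresh batch of size $\mathrm{poly}(M)\log(\bar N/\delta)$. With high probability, it estimates to accuracy $\bar\eta/d$ the mean of every product of a candidate coordinate with another such coordinate or with a target.

*The loop.* Start with an empty active set $\mathcal A\subseteq\mathcal R$, and repeat at most $\bar J$ times:

1. Choose $\hat\phi\in\Phi_h$ to minimize $\sum_{R\in\mathcal A}\min_w\hat L_{V_R}(\phi,w)$.
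2. For every $R\in\mathcal R$, compute its ridge solution $w_R$ on $\hat\phi$. If some $\|w_R\|>B$, add that $R$ to $\mathcal A$ and begin the next iteration.
3. Otherwise apply Lemma 7 to the candidate coordinates and the residuals $(V_R(x')-\langle\hat\phi,w_R\rangle)/(2B)$, viewed as vectors over the batch. If it returns a pair, add that pair's reward to $\mathcal A$. If not, output $\bar\phi_h=\hat\phi$.

Let $e_R=P_hV_R-\langle\hat\phi,w_R\rangle$. Each correlation in step 3 is within $\bar\eta$ of $\mathbb E_{\rho_h}[\phi[l]\,e_R]/(2B)$, where $\phi[l]$ is the coordinate involved.

*Termination.* Let $G=\bar\eta I+\sum_{R'\in\mathcal A}\theta_{R'}\theta_{R'}^\top$. We claim that a reward with $\theta_R^\top G^{-1}\theta_R\le1$ is never added.

Put $y=G^{-1}\theta_R$ and $c_{R'}=\langle\theta_{R'},y\rangle$. Then

$$\theta_R=\bar\eta y+\sum_{R'\in\mathcal A}c_{R'}\theta_{R'},\qquad\bar\eta\|y\|^2+\|c\|^2\le1.$$

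Summing (6) over $\mathcal A$ and comparing with $\phi_h^*$ gives $\sum_{R'\in\mathcal A}C_{V_{R'}}(\hat\phi,w_{R'})\le14d\bar\eta\bar J$. For $w=\sum c_{R'}w_{R'}$, the triangle inequality and Cauchy–Schwarz give

$$C_{V_R}(\hat\phi,w)^{1/2}\le\sqrt{14d\bar\eta\bar J}+\sqrt{\bar\eta}.$$

By (6) again, $C_{V_R}(\hat\phi,w_R)\le8C_{V_R}(\hat\phi,w)+6\bar\eta\le\bar\eta B^2$. Thus $\|w_R\|\le B$ and $\|e_R\|_{\rho_h}\le B\sqrt{\bar\eta}$. All correlations involving $R$ are then at most $\sqrt{\bar\eta}/2+\bar\eta<\sigma^k$ in absolute value. This proves the claim.

Every addition therefore at least doubles $\det G$. The trace bound $\det G\le(\bar\eta+|\mathcal A|)^d$ gives $2^{|\mathcal A|}\le(1+|\mathcal A|/\bar\eta)^d$. So $|\mathcal A|$ never reaches $\bar J$, and the loop outputs a feature.

*Accuracy.* At termination, unless the search failed, all correlations are below $\sigma$ in absolute value. Hence $|\mathbb E[\phi_h^*[l]\,e_R]|\le4B\sigma$ for all $l$ and $R$. Since $\|\theta_R\|_1\le d$, we get $\mathbb E[(P_hV_R)\,e_R]\le4dB\sigma$. The ridge equation $\hat b-\hat\Sigma w_R=2\bar\eta w_R$ gives

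$$\mathbb E[\langle\hat\phi,w_R\rangle\,e_R]=w_R^\top(b-\Sigma w_R)\ge\bar\eta\|w_R\|^2-\bar\eta\|w_R\|\ge-\bar\eta.$$

Subtracting, $\|e_R\|^2_{\rho_h}\le4dB\sigma+\bar\eta\le\xi$.

There are at most $H\bar J$ iterations. Each takes time linear in $\bar N$, apart from one search with $S\le d\bar N$. A union bound over batches and searches completes the proof. ∎

## 9 Conclusion

For a list of candidate features, reinforcement learning in low-rank MDPs has the same time exponent as regression, and exponents arbitrarily close to it are attained with logarithmically many episodes. The reason is that exploration depends on rare events that persist, and these are easier to find than general correlations.

The result has limits. The degree of the polynomial in $dKH/\varepsilon$ grows with $k$, and our sample bounds are far from the best known in those parameters. We do not know whether time $N\,\mathrm{poly}(M,\log N)$ is possible without a shared encoder, or whether almost linear time extends to sparse combinations of features. The separation from representation learning is conditional on the hardness of the light bulb problem.

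## Appendix: Auxiliary Search Results

Both routines are known. We include proofs because our thresholds are not constants.

**Proof of Lemma 1.** Let $\ell=\lceil\log N/(k\log(1/s))\rceil$. Draw $\ell$ random orderings of $[n]$. The key of a set lists its first element in each ordering. Two sets share a key with probability $\mathrm{Jac}^\ell$. This is at least $sN^{-1/k}$ when $\mathrm{Jac}\ge s$, and at most $1/N$ when $\mathrm{Jac}<s^k$.

A trial draws $p=\lceil3N^{1/k}/s\rceil$ independent keyings. For each, it sorts the sets by key and checks the colliding pairs, returning the first with $\mathrm{Jac}\ge s^k$. The trial is abandoned after $4pN$ unsuccessful checks in total.

The expected number of collisions with $\mathrm{Jac}<s^k$ is at most $pN$, so abandonment has probability at most $1/4$. A given pair with $\mathrm{Jac}\ge s$ never collides with probability at most $e^{-3}$. Each trial thus succeeds with probability at least $1/2$ and costs $O(pNn\log^2N)$. Run $\lceil\log_2(1/\delta')\rceil$ trials. ∎

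**Proof of Lemma 7.** We may assume $S\ge1000$, since otherwise we can check all pairs. Let

$$g=\lceil S^{1/3}\rceil,\qquad\ell=\Big\lceil\frac{\log S}{k\log(1/\sigma)}\Big\rceil,\qquad t=\sigma^\ell\ge\sigma S^{-1/k}.$$

Call a pair *strong* if $|c_{ij}|\ge\sigma$ and *weak* if $|c_{ij}|<\sigma^k$. Since $t^k\le1/S$ and $k\ge2$, a weak pair has $|c_{ij}|^\ell\le t/\sqrt S\le t/(8\sqrt g)$.

Draw $D=O(gt^{-2}\log(S/\delta'))$ uniform tuples from $[n]^\ell$. Let $U_i,V_j\in[-1,1]^D$ list the products of the entries of $u_i,v_j$ over these tuples. By Hoeffding's inequality, with probability $1-\delta'/2$, every $z_{ij}=\langle U_i,V_j\rangle/D$ is within $t/(8\sqrt g)$ of $c_{ij}^\ell$. Then weak pairs have $z_{ij}^2\le t^2/(16g)$, and strong pairs have $z_{ij}^2\ge t^2/2$.

Split each side into at most $g^2$ groups of size at most $g$. For independent random signs $\chi_i,\chi'_j$, the score of two groups $E,F$ is

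$$\sum_{i\in E,\,j\in F}\chi_i\chi'_jz_{ij}^2=\frac1{D^2}\Big\langle\sum_{i\in E}\chi_iU_iU_i^\top,\ \sum_{j\in F}\chi'_jV_jV_j^\top\Big\rangle.$$

If all their pairs are weak, the score has second moment at most $t^4/256$. Its absolute value then reaches $t^2/2$ with probability at most $1/64$.

If they contain a strong pair $(i,j)$, this probability is at least $1/4$. Indeed, with the other signs fixed, $\chi_i\chi'_j$ times the score averages to $z_{ij}^2$ over the four values of $(\chi_i,\chi'_j)$.

Repeat $O(\log(S/\delta'))$ times, and flag the group pairs that reach the threshold in at least one eighth of the repetitions. With probability $1-\delta'/2$, every group pair containing a strong pair is flagged, and no entirely weak one is. Search one flagged group pair exhaustively, and return "none" if no pair with $|c_{ij}|\ge\sigma^k$ is found.

Forming the vectors costs $O(SD\ell)$. Each repetition takes $O(g^2)$ matrix products of shape $D\times g\times D$ and one of shape $g^2\times D^2\times g^2$. These cost $O\big((D/g)^2(g^{2+\omega}+g^{2\omega})\big)$. Since $D/g=O(S^{2/k}\sigma^{-2}\log(S/\delta'))$ and $\omega\ge2$, the stated bound follows. ∎
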